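# When Does the Doubled Adjacency Matrix Determine the Graph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubled Adjacency Spectral Embedding (DASE) clusters a network on $N$ nodes using the square $A^2$ of its adjacency matrix. We ask whether anything is lost in passing from $A$ to $A^2$. For directed stochastic block models with comparable edge probabilities, we find a sharp threshold and prove that nothing is lost at any density above it. With high probability, $A$ is the only binary square root of $A^2$ if either the smallest expected out-degree or the smallest expected in-degree exceeds $(1+\varepsilon)\log N$. It is not the only one if both are below $(1-\varepsilon)\log N$. For dense networks, directed or undirected, we also prove stability: for every binary matrix $M$, the rank of $M^2-A^2$ is within a constant factor of the smaller of the ranks of $M-A$ and $M+A$.

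**Keywords:** doubled adjacency matrix; graph reconstruction; stochastic block model; core-periphery networks.

## 1 Introduction

Counts of two-step walks are a common summary of network data. They are used to predict links, are released by privacy-preserving protocols, and serve as input to spectral methods. Park, Nunes and Roy (2025) collect them in the *doubled adjacency matrix* $\tilde A=A^2$ and cluster nodes with its leading singular vectors. They argue that $\tilde A$ reveals more of the structure of a graph than $A$ does, particularly when the graph is sparse.

As a function of $A$, the matrix $\tilde A$ cannot contain more information. It is less clear whether it contains as much. A generic $N\times N$ matrix has $2^N$ complex square roots, and squaring can identify different block models at the population level. We therefore ask when a random graph is the only graph with its doubled adjacency matrix.

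Earlier work on this problem has mostly concerned undirected graphs. Erdős et al. (2014) and Azogagh et al. (2024) give reconstruction heuristics, and the latter exhibit distinct graphs with equal squares. For the undirected graph $G(N,1/2)$, uniqueness among undirected graphs can be deduced from known results. The diagonal of $A^2$ equals $A\mathbf 1$, so $A^2$ determines every vector $A^k\mathbf 1$, and these determine $A$ with high probability (O'Rourke and Touri, 2016; Liu and Siemons, 2022). This argument is unavailable for directed graphs, whose degrees do not appear on the diagonal.

A second route is arithmetic. Under the extended Riemann hypothesis, a matrix with i.i.d. entries from a fixed, nondegenerate, finitely supported integer law has an irreducible characteristic polynomial with high probability (Eberhard, 2022). For Bernoulli entries this leaves $\pm A$ as the only rational roots, but it covers neither block models nor sparse graphs. Related work treats binary factorisations of less than full rank (Slawski et al., 2013) and the worst-case complexity of Boolean roots (Kutz, 2002).

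Here we answer the question for directed block models unconditionally, from logarithmic degree up to constant density. The threshold is one-sided: it suffices that the out-degrees, or the in-degrees, are all large enough. In the dense case we also show that a binary matrix which solves $M^2=\tilde A$ up to an error of low rank is close in rank to $\pm A$.

Section 2 recalls the model, Section 3 states the results and outlines the arguments, and Section 4 concludes. All proofs are in Appendix A.

## 2 Background

A graph on $[N]=\{1,\dots,N\}$ has no self-loops and is identified with its adjacency matrix. A matrix is *binary* if its entries lie in $\{0,1\}$.

### 2.1 Stochastic Block Modelling Framework

**Definition 1.** Let $Q\in[0,1]^{N\times N}$ have zero diagonal. A *directed random graph with mean $Q$* has independent entries $A_{ij}\sim\mathrm{Bernoulli}(Q_{ij})$. In the *undirected* version, $Q$ and $A$ are symmetric and the entries above the diagonal are independent.

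Conditionally on its labels, a stochastic block model is the case where $Q_{ij}=B_{ab}$ for distinct nodes $i$ in block $a$ and $j$ in block $b$. We write $\pi_a$ for the proportion of nodes in block $a$ and allow $B$ to depend on $N$.

### 2.2 Roots of the Doubled Adjacency Matrix

**Definition 2.** A *root* of $\tilde A=A^2$ is a binary $N\times N$ matrix $M$ with $M^2=\tilde A$.

A root is not required to resemble a sample from the model.

There is one simple obstruction to uniqueness. Suppose that node $a$ has no incoming edge and node $b\ne a$ has no outgoing edge. Then $E=e_ae_b^\top$ satisfies $AE=EA=E^2=0$, so flipping $A_{ab}$ leaves $\tilde A$ unchanged. We show that this obstruction sets the threshold.

## 3 Recovering a Graph from its Doubled Adjacency Matrix

### 3.1 Notation and Assumptions

Fix $\kappa,\varepsilon\in(0,1)$. We write w.h.p. for "with probability tending to one". The expected out- and in-degrees are $d_i^+=\sum_jQ_{ij}$ and $d_i^-=\sum_jQ_{ji}$.

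**Assumption 1.** For some $\rho=\rho_N\in(0,1]$, we have $\kappa\rho\le Q_{ij}\le\min(\rho,1-\kappa)$ for all $i\neq j$.

### 3.2 Uniqueness and Stability of the Root

**Theorem 1.** *Let $A$ be a directed random graph satisfying Assumption 1.*

*(a) If $\max\{\min_id_i^+,\ \min_id_i^-\}\ge(1+\varepsilon)\log N$, then w.h.p. $A$ is the only root of $\tilde A$.*

*(b) If at least $\kappa N$ nodes have $d_i^+\le(1-\varepsilon)\log N$ and at least $\kappa N$ nodes have $d_i^-\le(1-\varepsilon)\log N$, then w.h.p. another graph has the same doubled adjacency matrix.*

Above the threshold, any procedure based on $A$ can therefore be reproduced from $\tilde A$ w.h.p., without knowing $Q$. This has no population analogue. With two equal blocks, the assortative matrix $\left(\begin{smallmatrix}x&y\\y&x\end{smallmatrix}\right)$ and the disassortative matrix $\left(\begin{smallmatrix}y&x\\x&y\end{smallmatrix}\right)$ give the same doubled block matrix $B\,\mathrm{diag}(\pi)B$.

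For dense graphs we have a stronger statement.

**Theorem 2.** *For every $p>0$ there is $c>0$ with the following property. Let $A$ be a directed or undirected random graph with $p\le Q_{ij}\le1-p$ for $i\ne j$. For large $N$, with probability at least $1-e^{-cN}$, every binary $M$ satisfies*
$$c\,\min_\pm\operatorname{rank}(M\pm A)\ \le\ \operatorname{rank}(M^2-A^2)\ \le\ 2\min_\pm\operatorname{rank}(M\pm A).$$
*In particular, $A$ is the only root of $\tilde A$.*

Both signs are needed, as $M=\mathbf 1\mathbf 1^\top-A$ shows. The failure probability is optimal up to the value of $c$, since two given nodes are isolated with probability at least $p^{4N}$.

The theorem also applies to the part of $\tilde A$ that DASE discards. After the top $k$ singular components are removed, the remainder still determines $A$ up to sign and an error of rank $O(k)$.

### 3.3 Results for Core-periphery Graphs

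**Corollary 1.** *Consider a directed two-block model satisfying Assumption 1, with $\pi_1,\pi_2\ge\kappa$ and $B_{22}<B_{12},B_{21}<B_{11}$. Put*
$$d_*=N\big(\pi_1\max(B_{12},B_{21})+\pi_2B_{22}\big).$$
*Then w.h.p. the root of $\tilde A$ is unique if $d_*\ge(1+\varepsilon)\log N$, and is not unique if $d_*\le(1-\varepsilon)\log N$.*

### 3.4 Strategy of the Proofs

The matrix $A^2$ is a sum of $N$ rectangles, each pairing the in-neighbours of a node with its out-neighbours. The argument depends on the density.

- At polylogarithmic degree, the rectangles are visible in the support of $A^2$.
- Up to a small constant density, we locate them approximately with a test matrix of the kind used in associative memories (Hopfield, 1982). We then remove the errors by working modulo 2.
- At higher densities, an entropy argument shows that $M_{ij}$ is essentially a function of $A_{ij}$ alone. It combines conditioning on a few rows and columns, as in correlation rounding (Raghavendra and Tan, 2012), with the inner-product bound of Chor and Goldreich (1988), amplified by taking sums as in Bourgain (2005).

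Lemma 1 below collects standard estimates in the style of Odlyzko (1988) and Halász (1977); see also Ferber et al. (2022).

## 4 Conclusion

Above an explicit logarithmic threshold, doubling a directed block model loses nothing. Any statistical difference between DASE and the embedding of $A$ is then due to how the two matrices are processed.

We do not give an efficient algorithm for finding the root, and we do not treat sparse undirected graphs or higher powers. Theorem 1(b) concerns uniqueness only, and an estimator that prefers roots with few edges might succeed somewhat below the threshold.

## References

Azogagh, S., Birba, Z. A., Desharnais, J., Gambs, S., Killijian, M.-O. and Tawbi, N. (2024). GRAND: Graph reconstruction from potential partial adjacency and neighborhood data. arXiv:2412.02329.

Bourgain, J. (2005). More on the sum-product phenomenon in prime fields and its applications. *Int. J. Number Theory* 1.

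Chor, B. and Goldreich, O. (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* 17.

Eberhard, S. (2022). The characteristic polynomial of a random matrix. *Combinatorica* 42.

Erdős, D., Gemulla, R. and Terzi, E. (2014). Reconstructing graphs from neighborhood data. *ACM Trans. Knowl. Discov. Data* 8.

Ferber, A., Jain, V. and Zhao, Y. (2022). On the number of Hadamard matrices via anti-concentration. *Combin. Probab. Comput.* 31.

Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8.

Hopfield, J. J. (1982). Neural networks and physical systems with emergent collective computational abilities. *Proc. Natl. Acad. Sci. USA* 79.

Kutz, M. (2002). Computing roots of directed graphs is graph isomorphism hard. arXiv:math/0207020.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

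Liu, F. and Siemons, J. (2022). Unlocking the walk matrix of a graph. *J. Algebraic Combin.* 55.

Odlyzko, A. M. (1988). On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A* 47.

O'Rourke, S. and Touri, B. (2016). On a conjecture of Godsil concerning controllable random graphs. *SIAM J. Control Optim.* 54.

Park, S., Nunes, M. A. and Roy, S. (2025). A doubled adjacency spectral embedding approach to graph clustering. arXiv:2512.11777.

Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA*.

Slawski, M., Hein, M. and Lutsik, P. (2013). Matrix factorization with binary components. *Proc. NIPS*.

## Appendix A: Proof of Theoretical Results

**Additional notation.** We write $M_i$, $M^j$ and $M_{KJ}$ for rows, columns and submatrices, $\circ$ for the entrywise product, and $|x|$ for the number of nonzero entries of $x$. Positive constants $c,C$ may change from line to line.

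Let $a_k,b_k$ be the supports of column $k$ and row $k$ of $A$, and let $f_v,g_v$ be those of column $v$ and row $v$ of $M$. Then $M$ is a root exactly when
$$\sum_v\mathbf 1_{f_v}\mathbf 1_{g_v}^\top=\sum_k\mathbf 1_{a_k}\mathbf 1_{b_k}^\top.\tag{A.1}$$

**Lemma 1.** *Suppose that $p\le Q_{ij}\le1-p$ for $i\neq j$.*

*(i) Over any field, a linear system of rank $r$ in the independent entries of $A$ holds with probability at most $e^{-pr}$.*

*(ii) Let $K,J$ be disjoint and let $\Gamma,\Gamma'$ be fixed matrices over a field. Then $\Gamma\circ A_{KJ}+\Gamma'$ has rank at most $s$ with probability at most $2^Ne^{-p(|\Gamma|-sN)}$.*

*(iii) Let $i\notin K$, and let the vectors $(G_k)_{k\in K}$, over $\mathbb Q$ or $\mathbb F_2$, contain $m$ disjoint linearly independent sets of size $r$. Then $\sum_{k\in K}A_{ik}G_k$ takes each value with probability at most $(\mathbb E\,e^{-mp\sin^2\pi t})^r$, where $t$ is uniform on $[0,1]$ or on $\{0,\frac12\}$ respectively.*

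*Proof.* For (i), condition on all but $r$ pivot variables.

For (ii), take a union bound over the position of a maximal nonsingular submatrix. Its rows and columns contain at most $sN$ entries and determine all the others.

For (iii), clear denominators and use Fourier inversion with $|\mathbb E e^{2\pi\mathrm i tA_{ik}}|\le e^{-p\sin^2\pi t}$. Apply Hölder's inequality across the $m$ sets. Each resulting integral factorises, because linearly independent forms in a uniform frequency are independent and uniform. ∎

### A.1 Proof of Theorem 1

In part (b) the hypothesis forces $\rho=O(\log N/N)$. Each of $\kappa N$ nodes then has no outgoing edge, independently, with probability at least $N^{-1+\varepsilon-o(1)}$. The same holds for incoming edges, so the obstruction of Section 2.2 occurs w.h.p.

For part (a), transpose if necessary so that the hypothesis concerns out-degrees. Put $d=N\rho\ge\log N$. Lemma 1 applies with $p=\kappa\rho$. A small constant $\rho_0$ is chosen last, and $c,C$ do not depend on it. Passing to subsequences, it suffices to treat the ranges
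$$d\le\log^{20}N,\qquad \log^{20}N\le d\le\rho_0N,\qquad d\ge\rho_0N.$$
The third is covered by Theorem 2, whose proof is independent of this section.

By Chernoff bounds, w.h.p. all in- and out-degrees are at most $C_1d$, all out-degrees are at least $c_1d$, and all but $N^{1-c}$ in-degrees are at least $c_1d$.

We also use Theorem 5.2 of Lei and Rinaldo (2015). An undirected random graph on $n$ nodes with edge probabilities at most $d/n$, where $d\ge c\log n$, is w.h.p. within $C\sqrt d$ of its mean in operator norm. Applied to the bipartite graph with biadjacency matrix $A$, this gives
$$\|A-Q\|\le C\sqrt d.\tag{A.2}$$

**Lemma 2.** *W.h.p. every root has all row sums in $[cd,Cd]$. If $d\ge\log^2N$, the same holds for column sums.*

*Proof.* The spectral radius $\lambda$ of $A$ lies in $[c_1d,C_1d]$. For $t>\lambda$ let $u(t)=(t-A)^{-1}\mathbf 1\geq 0$. Along some sequence $t\downarrow\lambda$, the ordering of its coordinates (with ties broken by index) is constant, and $u(t)/\|u(t)\|$ converges to a vector $u\ge0$ with $Au=\lambda u$. We first show that the entries of $u$ are comparable.

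Fix $i$. Let $A'$ be $A$ without row and column $i$, and let $a$ be column $i$ without its diagonal entry. Away from $i$, the vector $u(t)$ is a positive multiple of $\operatorname{adj}(t-A')(\mathbf 1+sa)$, where $s=u_i(t)$.

A family of $m$ polynomials of degree at most $k$ in two variables has at most $(Cmk)^2$ sign patterns (Pollack and Roy, 1993). So the ordering of $[N]\setminus\{i\}$ belongs to a list of at most $N^7$ orderings, and this list does not depend on row $i$.

For a small constant $\eta$, row $i$ has at least $c_1d/2$ ones in a given set of size $2\lceil\eta N\rceil$ with probability at most $(C\eta)^{c_1d/2}\le N^{-9}$. Let $U$ and $U'$ be the top and bottom $\lceil\eta N\rceil$ nodes in the ordering. Then w.h.p. every node has fewer than $c_1d/2$ out-neighbours in $U\cup U'$.

With $\alpha=\min_Uu$ and $\beta=\max_{U'}u$, the eigenvalue equation gives
$$\lambda\max u\le C_1d\,\alpha+\tfrac12c_1d\max u,\qquad \lambda\min u\ge\tfrac12c_1d\,\beta.$$
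By (A.2) there are at least $cNd$ edges from $U'$ to $U$. Summing the eigenvalue equation over $U'$ therefore gives $\beta\ge c\alpha$. Hence $\max u\le C\min u$.

Next suppose that $A^2u'=\lambda^2u'$. The sets $S,S'$ on which $u_i'/u_i$ is largest and smallest are closed under two-step walks. Let $T$ be the set of out-neighbours of $S$. All edges from $S$ enter $T$, and all edges from $T$ enter $S$. Counting the edges that leave the larger of these two sets, (A.2) gives $|S|,|T|\ge cN$. Likewise $|S'|\ge cN$. By (A.2) there is an edge from $T$ to $S'$, so $S\cap S'\ne\emptyset$ and $u'$ is a multiple of $u$.

A root $M$ commutes with $A^2$, so $Mu$ is a nonnegative multiple of $u$. As $M^2u=\lambda^2u$, we have $Mu=\lambda u$, which bounds the row sums. If $d\ge\log^2N$, the argument also applies to $A^\top$. ∎

#### A.1.1 Polylogarithmic degree

**Proposition 1.** *If $d\le\log^{20}N$, then w.h.p. $A$ is the only root.*

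*Proof.* First-moment bounds give the following w.h.p.

- No subgraph on $n\le100$ nodes has more than $n$ edges.
- No subgraph on $n\le d^4$ nodes has more than $1.1n$ edges.
- At most $\sqrt N$ of the rectangles $a_k\times b_k$ meet another one.

*Step 1: a rectangle $f\times g$ in the support of $A^2$ with $|f|,|g|\ge4$ lies in some $a_k\times b_k$.*

Form the layered graph on $[N]\times\{0,1,2\}$ that joins $(i,\ell)$ to $(j,\ell+1)$ when $A_{ij}=1$. Its projection onto the original graph is locally injective, and hence injective on fundamental groups. So its connected subgraphs on at most 100 nodes have at most one cycle.

Take four nodes from each of $f$ and $g$, and a middle node $k_{ij}$ for each pair. After at most one of the eight nodes is discarded, these paths form a tree. If $k_{ij}\ne k_{i'j}$, the tree path from $i$ to $i'$ passes through $j$. This is impossible, because the paths through another endpoint $j'$ connect them without using $j$. By symmetry, all $k_{ij}$ equal a single $k$.

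A node of $f\setminus a_k$ would have two-step paths, avoiding $k$, to three nodes of $b_k$. Together with the edges from $k$, these create two independent cycles. Hence $f\subseteq a_k$, and similarly $g\subseteq b_k$.

*Step 2: most rectangles of a root $M$ are rectangles of $A$.*

Call $v$ *thin* if $|f_v|\le3$. For every other $v$, Lemma 2 and Step 1 give $\sigma(v)$ with $f_v\times g_v\subseteq a_{\sigma(v)}\times b_{\sigma(v)}$. Call $k$ *regular* if $|a_k|\ge c_1d$ and $a_k\times b_k$ meets no other rectangle of $A$.

Let $n_0$ be the number of nodes outside the image of $\sigma$. There are at most $n_0$ thin nodes, and their rectangles have at most $Cd$ entries each. They must cover the rectangle of every regular node outside the image. Thus $(n_0-N^{1-c})cd^2\le Cdn_0$, and so $n_0\le2N^{1-c}$.

It follows that all but $o(N)$ nodes $k$ are regular, have exactly one preimage, and have a rectangle meeting no thin one. For these $k$ the two rectangles coincide. Modifying $\sigma$ elsewhere, we obtain a permutation with $(f_v,g_v)=(a_{\sigma(v)},b_{\sigma(v)})$ outside a set $Z$ of size $o(N)$.

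*Step 3: $\sigma$ moves few nodes.*

Fix $\eta>0$ and suppose that $\sigma$ moves at least $\eta N$ nodes. There are then at least $c\eta Nd$ pairs $v,w\notin Z$ with $\sigma(v)\ne v$ and $M_{vw}=1$. Each gives two distinct entries $A_{\sigma(v),w}=A_{v,\sigma(w)}=1$.

An entry of $A$ occurs for at most two pairs, so $m=\lceil c\eta Nd/3\rceil$ of the pairs use disjoint entries. The probability that this happens for some permutation is at most $N!\binom{N^2}{m}\rho^{2m}\le N!\,(C\rho/\eta)^m\to0$.

*Step 4: removing the remaining errors.*

Let $D=M-A$ and let $S$ index its nonzero rows, so that $|S|\le2\eta N$. We have $AD=-DM$ and $A^2D=DA^2$. The first identity shows that the rows of $AD$ also vanish outside $S$. Writing $D_S$ for the rows in $S$, we get $D_SA^2=A_{SS}^2D_S$.

Let $x$ be a row vector with $|x|\le Cd^2$. By the subgraph bound, at most $3|x|$ edges lead from its support to nodes that receive two or more such edges. So $|xA|\ge(c_1d-3)|x|$.

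Apply this twice to each row of $D$. The vector $s=(|D_i|)_{i\in S}$ then satisfies $A_{SS}^2s\ge cd^2s$ entrywise. If $S\ne\emptyset$, this gives $\|A_{SS}\|\ge cd$. But (A.2) gives $\|A_{SS}\|\le2\eta d+C\sqrt d$, a contradiction for small $\eta$. ∎

#### A.1.2 Intermediate degree

Now let $\log^{20}N\le d\le\rho_0N$, and put $\Lambda=\log(1/\rho)$ and $\theta=\Lambda^{-5}$. For small $\rho_0$ and large $N$, the ratio $(\rho+d^{-1}\log N)/\theta^3$ is as small as we wish.

W.h.p. every degree is $1+O(\theta)$ times its mean, and
$$|a_k\cap a_l|,\ |b_k\cap b_l|\le\chi:=C(d\rho+\log N)\qquad(k\ne l).$$
Let $C_2d$ bound all row and column sums of all roots, as in Lemma 2.

For sets $f,g$, put $x_k=|f\cap a_k|$ and $y_k=|g\cap b_k|$. Their centred versions are $\xi_k=x_k-\sum_{i\in f}Q_{ik}$ and $\zeta_k=y_k-\sum_{j\in g}Q_{kj}$. Let $\mathcal H=\{k:\xi_k>\theta d,\ \zeta_k>\theta d\}$.

**Lemma 3.** *Fix $w\in[0,1]^N$ and let $W=(A-Q)\operatorname{diag}(w)(A-Q)$. W.h.p., for all $f,g$ of size at most $C_2d$,*
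$$\mathbf 1_f^\top W\mathbf 1_g=\sum_{k\in\mathcal H}w_kx_ky_k+O(\Lambda^{-4}d^2),\qquad\sum_{k\in\mathcal H}x_k\le|f|+\theta d,\qquad\sum_{k\in\mathcal H}y_k\le|g|+\theta d.$$

*Proof.* We have $\mathbf 1_f^\top W\mathbf 1_g=\sum_kw_k\xi_k\zeta_k$. Let $\xi_k'=\xi_k\mathbf 1\{|\xi_k|\le\theta d\}$, define $\zeta_k'$ likewise, and put $t=1/(16\theta d)$.

The mean of $x_k$ is at most $C_2d\rho\le\theta d$, so Bernstein's inequality gives $\mathbb P(|\xi_k'|>x)\le2e^{-x^2/(4\theta d)}$. We therefore have
$$\mathbb Ee^{2t\xi_k'^2}\le3,\qquad|\mathbb E\xi_k'|\le1/N,\qquad\mathbb E\xi_k'^4\le C(d\rho+d^2\rho^2).$$
The same bounds hold for $\zeta'_k$.

For $k\notin f\cup g$, all the variables $\xi_k',\zeta_k'$ are independent. Using $e^z\le1+z+z^2e^{|z|}$, the bound $2|\xi'\zeta'|\le\xi'^2+\zeta'^2$ and Cauchy–Schwarz, we get
$$\log\mathbb E\exp\Big(\pm t\sum_{k\notin f\cup g}w_k\xi_k'\zeta_k'\Big)\le1+Ct^2N(d\rho+d^2\rho^2)\le d.$$
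Also $\mathbb E\exp(2t\sum_{k\in f\cup g}\xi_k'^2)\le3^{2C_2d}$, and likewise for $\zeta'$.

There are at most $e^{C\Lambda d}$ pairs $(f,g)$. So w.h.p., for all of them,
$$\sum_kw_k\xi_k'\zeta_k'=O(\Lambda d/t)=O(\Lambda^{-4}d^2).$$

If $\xi_k\ne\xi_k'$, then $x_k\ge\xi_k>\theta d$. By inclusion–exclusion, any $h$ such indices satisfy $\sum x_k\le|f|+h^2\chi$. Taking $h=\lceil2C_2/\theta\rceil$ would give a contradiction, so there are fewer such indices, and their total is at most $|f|+\theta d$. The same holds for $g$.

Indices at which exactly one factor was truncated therefore contribute $O(\theta d^2)$. Replacing $\xi_k\zeta_k$ by $x_ky_k$ on $\mathcal H$ also costs $O(\theta d^2)$. ∎

**Lemma 4.** *W.h.p. every root satisfies $|M-A|\le C\Lambda^{-3}Nd$.*

*Proof.* Write $\mathcal H_v,x_{vk},y_{vk}$ for the quantities attached to $(f_v,g_v)$, and put $\mathcal R=\Lambda^{-4}Nd^2$. For the pair $(a_k,b_k)$ we have $\mathcal H=\{k\}$. Taking the inner product of (A.1) with $W$ gives
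$$\sum_v\sum_{k\in\mathcal H_v}w_kx_{vk}y_{vk}=\sum_kw_k|a_k||b_k|+O(\mathcal R).\tag{A.3}$$

Let $\omega_v=\max_{k\in\mathcal H_v}x_{vk}y_{vk}$, attained at $k=\sigma(v)$. If $\mathcal H_v$ is empty, put $\omega_v=0$ and choose $\sigma(v)$ arbitrarily. By Lemma 3 and Cauchy–Schwarz,
$$\sum_{k\in\mathcal H_v}x_{vk}y_{vk}\le\sqrt{\omega_v}\sum_{k\in\mathcal H_v}\sqrt{x_{vk}y_{vk}}\le\tfrac12\big(\omega_v+|f_v||g_v|\big)+O(\theta d^2).$$

Take $w=\mathbf 1$ in (A.3) and use $\sum_k|a_k||b_k|=\sum_v|f_v||g_v|$. We obtain
$$\sum_v\big(|f_v||g_v|-\omega_v\big)=O(\mathcal R).$$
In particular, the terms of (A.3) with $k\ne\sigma(v)$ total $O(\mathcal R)$.

Next take $w_k=cd^2/(d_k^-d_k^+)\le1$. These weights are bounded below, and $w_k|a_k||b_k|=cd^2(1+O(\theta))$ for every $k$. So (A.3) gives
$$\sum_v\big(|a_{\sigma(v)}||b_{\sigma(v)}|-\omega_v\big)=O(\mathcal R).$$

All the sets involved have size at least $cd$. The last two estimates therefore imply
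$$\sum_v\big(|f_v\triangle a_{\sigma(v)}|+|g_v\triangle b_{\sigma(v)}|\big)=O(\Lambda^{-4}Nd).$$
With $P_{kv}=\mathbf 1\{k=\sigma(v)\}$, this says that
$$M=AP+E=P^\top A+E',\qquad|E|+|E'|=O(\Lambda^{-4}Nd).$$
There are at most $\exp(C\Lambda^{-3}Nd)$ possible triples $(\sigma,E,E')$. Fix one.

Suppose first that the image of $\sigma$ has size at most $N/100$. Then $A^2-E^2=M^2-E^2$ has rank at most $N/50$. Take disjoint sets $R,K,J$ of size $\lfloor N/3\rfloor$. By Lemma 1(ii), except with probability $e^{-cNd}$, the block $A_{KJ}$ has a nonsingular submatrix $A_{K'J'}$ of order at least $N/10$.

Condition on all entries outside $R\times K'$. Then $(A^2-E^2)_{RJ'}A_{K'J'}^{-1}$ is $A_{RK'}$ plus a fixed matrix. By Lemma 1(ii) again, its rank is at most $N/50$ with probability at most $e^{-cNd}$. A union bound excludes all such triples.

Otherwise $\sigma$ is injective on some set $T$ of size at least $N/100$. Suppose that it moves $m$ nodes. The graph joining each moved $v$ to $\sigma(v)$ is 3-colourable, so some set $S$ of at least $m/3$ moved nodes is disjoint from $\sigma(S)$.

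The equations $A_{v,\sigma(w)}-A_{\sigma(v),w}=(E'-E)_{vw}$ for $(v,w)\in S\times T$ have rank at least $|S|(|T|-1)$. By Lemma 1(i), they hold with probability at most $e^{-cmd}$. A union bound gives $m\le C\Lambda^{-3}N$, and $|M-A|\le|E'|+Cdm$. ∎

**Lemma 5.** *If $\rho_0$ is small enough, then w.h.p. no root $M\ne A$ satisfies the bound of Lemma 4.*

*Proof.* Work over $\mathbb F_2$. Let $D=M+A\ne0$ have column space $V$, of dimension $r$. Then $AD+DA=D^2$, so $AV\subseteq V$. Moreover, $V$ has a basis of vectors of weight at most $2C_2d$.

*Small rank.* For a fixed $x\ne0$, the coordinates of $Ax$ are independent. All but at most one of them equal 1 with probability at least $c\min(\rho|x|,1)$. Since $d\gg\log N$, Chernoff and union bounds give $c_3>0$ such that w.h.p.
$$|Ax|\ge c_3\min(d|x|,N)\quad\text{whenever }|x|\le c_3N.$$

Let $V'\subseteq V$ have codimension at most $r/4$. The space $\{x\in V':Ax\in V'\}$ has dimension at least $r/2$, so it contains a vector of weight at least $r/2$. Hence the union of the supports of the vectors in $V'$ has size at least $c_3\min(dr/2,N)$.

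Now fix any $r$-dimensional space $V$ with this support property, and let $G$ be an $N\times r$ basis matrix. Deleting fewer than $c_3\min(dr/2,N)$ rows of $G$ leaves rank greater than $r/4$. So the rows contain $m\ge c_3\min(d/2,N/r)$ disjoint independent sets of size $\lceil r/4\rceil$.

Assume that $r\le c_4N/\Lambda$ with $c_4$ small, so that $m\ge2$. If $AG=GY$, then $r$ suitable rows of $A$ determine $Y$, and hence prescribe $A_iG$ for every other $i$. Apply Lemma 1(iii) to each such row, omitting the set that contains $i$. This gives
$$\mathbb P(AV\subseteq V)\le\exp\big(-cNr\min(1,\rho m)\big)\le\exp\big(-c\min(rN,\ rd^2,\ Nd)\big).$$
There are at most $e^{C\Lambda dr}$ candidates for $V$. For small $c_4$ and $\rho_0$, a union bound excludes every $1\le r\le c_4N/\Lambda$.

*Large rank.* Put $D'=D+\mathrm{Id}$. Then $\mathrm{Id}=D'^2+AD'+D'A$, so $\operatorname{rank}D'\ge N/3$. An eigenvalue of $D$ outside $\mathbb F_2$ has a distinct conjugate, so its multiplicity is at most $N/2$. Thus, if $r>c_4N/\Lambda$, every eigenspace of $D$ has dimension at most $N-cN/\Lambda$.

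By the Jordan form, the dimension of the centraliser of $D$ is at most $N$ times the largest dimension of an eigenspace. For a fixed such $D$, the system $AD+DA=D^2$ therefore has rank at least $cN^2/\Lambda-N$ in the off-diagonal entries of $A$. It holds with probability at most $e^{-cNd/\Lambda}$.

The bound of Lemma 4 leaves at most $\exp(C\Lambda^{-2}Nd)$ candidates for $D$. A union bound finishes the proof. ∎

Proposition 1 settles the first range of $d$, and Lemmas 4 and 5 settle the second. This proves Theorem 1. ∎

### A.2 Proof of Theorem 2

Constants now depend on $p$. Entropy $H$ and mutual information $I$ are in nats, and $h$ is the binary entropy function.

Let $y$ be a random vector in $\mathbb F_q^n$ and let $\gamma\in(0,\frac12)$. At a given outcome, call coordinate $k$ *free* if the conditional law of $y_k$ given $y_1,\dots,y_{k-1}$ has no atom larger than $1-\gamma$. Let $u(y)$ be the number of free coordinates.

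**Lemma 6.** *Fix a prime $q$ and $\gamma$. Uniformly over independent $y,z\in\mathbb F_q^n$, as $n\to\infty$,*
$$\mathbb P\big(y\cdot z=0,\ u(y)+u(z)\ge(1+5\gamma)n\big)\le1/q+o(1).$$

*Proof.* A law on $\mathbb F_q$ with no atom above $1-\gamma$ has its nontrivial Fourier coefficients bounded away from one in modulus. So we can choose $m$ such that a sum of independent variables, at least $2m\gamma$ of which have such laws, has no atom above $q^{-(1-\gamma)}$.

Fix $a,b$ with $a+b\ge(1+5\gamma)n$. Let $\mu,\nu$ be the laws of $y,z$ restricted, without normalising, to $\{u(y)=a\}$ and $\{u(z)=b\}$. Let $\mu'$ be the convolution of $m$ copies of $\mu$ and $m$ copies of its reflection, and define $\nu'$ likewise.

Reveal $2m$ independent copies of $y$ one coordinate at a time. Call a coordinate *good* if it is free in at least $2m\gamma$ copies. This is known before the coordinate is revealed. If all copies have $u=a$, then at least $a-\gamma n$ coordinates are good.

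At each good coordinate, the signed sum of the copies takes a prescribed value with conditional probability at most $q^{-(1-\gamma)}$. Hence $\max\mu'\le q^{-a+2\gamma n}$, and similarly $\max\nu'\le q^{-b+2\gamma n}$.

For a nontrivial character $\psi$, two applications of Hölder's inequality, followed by Cauchy–Schwarz and Parseval, give
$$\Big|\sum_{y,z}\mu(y)\nu(z)\psi(y\cdot z)\Big|^{4m^2}\le\sum_{y,z}\mu'(y)\nu'(z)\psi(y\cdot z)\le\big(q^n\max\mu'\max\nu'\big)^{1/2}\le q^{-\gamma n/2}.$$
Expand $\mathbf 1\{y\cdot z=0\}$ in characters and sum over $a,b$. ∎

**Proposition 2.** *For every $\epsilon>0$ there is $\delta>0$ such that, for large $N$, the following holds with probability at least $1-e^{-\delta N^2}$. Every binary $M$ with $\operatorname{rank}(M^2-A^2)\le\delta N$ has $\min_\pm\operatorname{rank}(M\pm A)\le\epsilon N$.*

*Proof.* Call a sequence of events *substantial* if its probability is at least $e^{-o(N^2)}$. If the claim fails, then along a sequence of models there is a substantial event $\mathcal E$ on which we can choose $M=M(A)$ with
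$$\operatorname{rank}(M^2-A^2)\le s=o(N),\qquad\min_\pm\operatorname{rank}(M\pm A)>\epsilon N.$$

In Steps 1 and 2 we condition on $\mathcal E$. For a set $S$ of entries and a function $F$ of $A$, let $\mathcal D(A_S\mid F)$ be the expected relative entropy of the law of $A_S$ given $F$, with respect to the original product law. We use the chain rule and three standard facts.

- $\mathcal D(A\mid F)=\log(1/\mathbb P(\mathcal E))+H(F)$.
- $\mathcal D(A_S\mid F,F')=\mathcal D(A_S\mid F)+I(A_S;F'\mid F)$.
- If each independent entry lies in at most two of the sets $S_i\subseteq S$, then $\sum_i\mathcal D(A_{S_i}\mid F)\le2\mathcal D(A_S\mid F)$. This is Shearer's inequality.

*Step 1: there is $F$ with $H(F)=o(N^2)$ and*
$$\sum_iH(M_i\mid A_i,F)+\sum_jH(M^j\mid A^j,F)=o(N^2).\tag{A.4}$$

Fix $\gamma\le p/2$, put $\tau=p^2\gamma/20$, and choose a prime $q$ with $\gamma\log(q/2)\ge2/\tau+\log2$. Write $M^2-A^2=UV$ modulo $q$, where $U$ has $s$ columns and $U,V$ are functions of $A$. The vectors
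$$y_i=(A_i,M_i,U_i),\qquad z_j=(-A^j,M^j,-V^j)$$
have length $n=2N+s$ and satisfy $y_i\cdot z_j=0$. For large $N$, each has entropy at most $2N$.

Let $t=\lceil\tau N\rceil$. For any indices $i_1,\dots,i_t$ and $j_1,\dots,j_t$, the chain rule gives
$$\sum_{a,b\le t}I\big(y_{i_a};z_{j_b}\mid y_{i_{<a}},z_{j_{<b}}\big)=I\big(y_{i_{\le t}};z_{j_{\le t}}\big)\le2tN.$$
Average over independent uniform indices. We find a list $F$ of fewer than $t$ vectors of each kind, with fixed indices, such that
$$N^{-2}\sum_{i,j}I(y_i;z_j\mid F)\le2/\tau,\qquad H(F)\le4\tau N^2.$$

Define free coordinates using the laws given $F$, and take $i,j$ uniform. If $y_i$ and $z_j$ were independent given $F$, the event of Lemma 6 would have probability at most $2/q$. By data processing, its true probability is at most $(2/\tau+\log2)/\log(q/2)\le\gamma$. Orthogonality always holds, so
$$\mathbb E[u(y_i)+u(z_j)]\le(1+7\gamma)n.$$

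By Pinsker's inequality, each non-free off-diagonal coordinate of $A_i$ contributes at least $p^2/2$ to the chain rule for $\mathcal D(A_i\mid F)$. The mean number of non-free coordinates of $A_i$ is thus at most $1+(16\tau/p^2+o(1))N\le\gamma N$. The same holds for $A^j$.

This leaves, on average, at most $17\gamma N$ free coordinates in $M_i$ and $M^j$ together. A non-free binary coordinate has conditional entropy at most $h(\gamma)$. The left side of (A.4) is therefore at most $(17\gamma+2h(\gamma))N^2$. Now let $\gamma\to0$ slowly.

*Step 2: $M_{ij}$ is essentially a function of $A_{ij}$.*

Choose positive $\eta\to0$ such that $\eta N^2$ bounds both $\mathcal D(A\mid F)$ and the left side of (A.4). For a set $J$ of columns, put $F_J=(F,A^J,M^J)$. For $i\notin J$,
$$H(M_{iJ}\mid A_{iJ},F)=H(M_{iJ}\mid A_i,F)+I(M_{iJ};A_{iJ^c}\mid A_{iJ},F)\le H(M_i\mid A_i,F)+\mathcal D(A_{iJ^c}\mid F_J).$$
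Furthermore,
$$\sum_{i\notin J}\mathcal D(A_{iJ^c}\mid F_J)\le2\mathcal D(A_{J^cJ^c}\mid F_J)\le2\mathcal D(A\mid F)+2H(M^J\mid A^J,F)\le4\eta N^2.$$
Since conditioning reduces entropy,
$$\sum_{j\in J}\sum_{i\notin J}H(M_{ij}\mid A_{ij},F_{J\setminus\{j\}})\le\sum_{i\notin J}H(M_{iJ}\mid A_{iJ},F)\le5\eta N^2.$$

Average over all $J$ of size $t=\lceil\sqrt\eta N\rceil$. For some $J'$ of size $t-1$, the variable $F'=F_{J'}$ has entropy $o(N^2)$ and satisfies
$$\sum_{i,j}H(M_{ij}\mid A_{ij},F')\le5\eta N^3/t+2tN=o(N^2).$$

Let $\phi_{ij}(a)$ be a most likely value of $M_{ij}$ given $F'$ and $A_{ij}=a$. This prediction makes $o(N^2)$ errors in expectation. Put $\Theta_{ij}=\phi_{ij}(1)-\phi_{ij}(0)\in\{0,\pm1\}$ and $L=M-\Theta\circ A$.

Wherever the prediction is correct, $L_{ij}=\phi_{ij}(0)$. So $H(L,\Theta)=o(N^2)$ by Fano's inequality. Taking the most likely value, we obtain *deterministic* $L,\Theta$ for which $\mathcal E\cap\{M=L+\Theta\circ A\}$ is substantial. From now on we use the original law of $A$.

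*Step 3: $\Theta$ is essentially a constant sign.*

Suppose that $\Theta_{ik}\Theta_{kj}\ne1$ for at least $cN^3$ triples, along a subsequence. A random partition gives disjoint sets $R,K,J$ such that each of $c'N$ indices $i\in R$ lies in $c'N^2$ such triples with $(k,j)\in K\times J$.

Work modulo 3, and let $\Phi=(L+\Theta\circ A)^2-A^2$. For $i\in R$,
$$\Phi_{iJ}=A_{iK}Y^{(i)}+(\text{terms not involving }A_{RK}),\qquad Y^{(i)}_{kj}=(\Theta_{ik}\Theta_{kj}-1)A_{kj}+\Theta_{ik}L_{kj}.$$
By Lemma 1(ii), except with probability $e^{-\Omega(N^2)}$, each of these $c'N$ matrices $Y^{(i)}$ has rank $\Omega(N)$.

On that event, Lemma 1(i) applied to $A_{RK}$ shows that $\Phi$ takes any given value with conditional probability $e^{-\Omega(N^2)}$. At most $3^{2sN}=e^{o(N^2)}$ matrices modulo 3 have rank at most $s$. This contradicts Step 2.

Thus $\Theta_{ik}=\Theta_{kj}=\Theta_{jl}=\pm1$ for all but $o(N^4)$ quadruples. Fixing a suitable pair $(j,l)$ shows that $\Theta$ equals a single sign $\beta$ outside $o(N^2)$ positions. So $L+(\Theta-\beta\mathbf 1\mathbf 1^\top)\circ A$ takes $e^{o(N^2)}$ values. Hence there is a deterministic $T$ for which $\mathcal E\cap\{M=\beta A+T\}$ is substantial.

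*Step 4: $T$ has rank $o(N)$.*

On this event, $\Psi=\beta(AT+TA)+T^2$ has rank $o(N)$. Suppose that $T_{KJ}$ is nonsingular, where $K,J$ are disjoint and have size $r\le N/4$. Let $R=[N]\setminus(K\cup J)$. Given the entries outside $A_{RK}$, the matrix $\Psi_{RJ}T_{KJ}^{-1}$ is $\beta A_{RK}$ plus a fixed matrix. Lemma 1(ii) forces $r=o(N)$.

Consequently a maximal nonsingular $T_{KJ}$ with $K,J$ disjoint has order $r=o(N)$. By maximality, $T_{ij}=T_{iJ}T_{KJ}^{-1}T_{Kj}$ for distinct $i,j\notin K\cup J$. So $T$ differs from a diagonal matrix $\Delta$ by rank at most $5r$.

The matrix with entries $\beta(\Delta_{ii}+\Delta_{jj})A_{ij}+(T^2)_{ij}$ therefore has rank $o(N)$ on a substantial event. Some bipartition captures a quarter of the pairs $i\neq j$ with $\Delta_{ii}+\Delta_{jj}\ne0$. By Lemma 1(ii), there are $o(N^2)$ such pairs.

Diagonal entries of equal sign do not cancel, so $|\Delta|=o(N)$. Thus $\operatorname{rank}(M-\beta A)=o(N)$ on part of $\mathcal E$, contradicting the choice of $M$. ∎

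**Lemma 7.** *There are $\epsilon,\eta,c>0$ such that, for large $N$, the following holds with probability at least $1-e^{-cN}$. Every subspace $V\subseteq\mathbb Q^N$ of dimension $r\in[1,\epsilon N]$ that is spanned by vectors in $\{-1,0,1,2\}^N$ satisfies $\dim(V+AV)>(1+\eta)r$.*

*Proof.* Put $\eta=p/40$. Choose $m$ with $\big(\int_0^1e^{-mp\sin^2\pi t}\,dt\big)^\eta\le4^{-4}$, and put $\epsilon=\eta/(2m+2)$.

Fix an $N\times r$ basis matrix $G$ with the stated entries, and a set $K$ of at most $mr$ indices. Condition on all independent entries of $A$ other than $A_{K^cK}$. The vectors $A_iG$, $i\notin K$, are then independent.

If $\dim(V+AV)\le(1+\eta)r$, then $AG-GY$ has rank at most $\eta r$ for some $Y$. So the span of the vectors $(G_i,A_iG)$, $i\notin K$, meets $0\oplus\mathbb Q^r$ in dimension at most $\eta r$.

Choose $2r$ of these vectors that generate the span, in at most $N^{2r}$ ways, and reveal them. For each of the remaining rows, of which there are at least $N/2$, the vector $A_iG$ must lie in a known affine space of dimension at most $\eta r$. We distinguish two cases.

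*Case I: the rows of $G$ contain $m$ disjoint independent sets of size $\lfloor2\eta r\rfloor+1$.*

Let $K$ be their union. Modulo the direction of the affine space, each set still has rank greater than $\eta r$. By Lemma 1(iii), each remaining row meets its constraint with probability at most $4^{-4r}$. There are at most $4^{rN}$ matrices $G$, so this case contributes at most $N^{2r}4^{-rN}$.

*Case II: they do not.*

After at most $mr$ rows are removed, the rest of $G$ has rank at most $2\eta r$. To specify $G$, give the removed rows, a basis of the remaining rows, and at most $2\eta r$ coordinates of each remaining row. The number of such $G$ is at most
$$(N+1)^{mr}\,4^{(m+1)r^2+2\eta rN}\le4^{3\eta rN}\le e^{prN/8}.$$
Let $K$ index $r$ independent rows of $G$. By Lemma 1(i), each remaining row meets its constraint with probability at most $e^{-pr/2}$. This case contributes at most $N^{2r}e^{-prN/8}$.

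Summing over $r\ge1$ proves the lemma. ∎

We can now finish the proof of Theorem 2. For $\beta=\pm1$ and $T=M-\beta A$,
$$M^2-A^2=\beta AT+TM.\tag{A.5}$$
This gives the upper bound.

For the lower bound, take $\epsilon,\eta$ from Lemma 7, and then $\delta$ from Proposition 2. If $\operatorname{rank}(M^2-A^2)>\delta N$, the bound holds with $c=\delta$.

Otherwise, for some $\beta$, the column space $V$ of $T$ has dimension $r\le\epsilon N$. By (A.5), $AV$ lies in the sum of $V$ and the column space of $M^2-A^2$. The entries of $T$ lie in $\{-1,0,1,2\}$, so Lemma 7 gives $\operatorname{rank}(M^2-A^2)\ge\eta r$.

Finally, a root must equal $A$ or $-A$. Since it is nonnegative, it equals $A$. ∎

### A.3 Proof of Corollary 1

Periphery nodes have the smallest expected degrees, up to an error $O(\rho)$ from the missing diagonal. To the same accuracy, their expected out-degree is $N(\pi_1B_{21}+\pi_2B_{22})$ and their expected in-degree is $N(\pi_1B_{12}+\pi_2B_{22})$. The larger of these is $d_*$, so Theorem 1 applies with $\varepsilon/2$ in place of $\varepsilon$. ∎
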